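# Randomization with Product Cuts in Choice Network Revenue Management: A Sharp $1-1/e$ Guarantee under Substitutable Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Talluri tightened the segment-based upper bound for choice network revenue management in two ways: by sampling the segment arrivals ($RCP$), and by adding product cuts that make overlapping segments agree on the offer set. We ask whether the two can be combined. When all consideration sets coincide, the combination is the choice deterministic linear program ($CDLP$) solved with sampled arrival rates, which we call $RCDLP$. We show that it is not an upper bound, even for two multinomial-logit (MNL) segments, and we determine how far it can fall. Suppose arrivals are stationary, choice is substitutable, and $\beta T$ customers are sampled for a horizon of $T$ periods. Then on every network the expected value of $RCDLP$ is at least $\beta(1-e^{-1/\beta})$ times the optimal revenue. This constant is best possible for MNL segments as $T\to\infty$, on very large networks with rare segments. For substitutable choice we find the exact constant for every horizon and sample size. For unrestricted choice models and $\beta=1$ the worst-case ratio is $\Theta(1/\sqrt T)$. Finally, we give weakened cuts, based on a card-guessing game, that keep $RCP$ an upper bound for every choice model.

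**Key words.** network revenue management, randomized linear program, product cuts, sample average approximation

## 1 Introduction and literature review

In choice network revenue management a firm decides, period by period, which products to offer. The products share limited resources, and each customer picks from the offered set. The optimal policy is out of reach, so policies are judged against upper bounds. The standard bound is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [4] and Liu and van Ryzin [12].

For independent demand, Talluri and van Ryzin [17] showed that replacing mean demand by a sample, and averaging the optimal values, gives a tighter upper bound. Talluri [16] carried this idea to customer choice. He starts from a relaxation, $SDCP$, in which each customer segment gets its own offer set. Sampling the arrivals in $SDCP$ gives the bound $RCP$. Separately, he tightens $SDCP$ with the product cuts of Meissner, Strauss, and Talluri [14], whose version for MNL he calls $SBLP+$. Sampling accounts for demand variability, and the cuts account for the firm's inability to identify a customer's segment. One would like to have both.

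In this paper we study that combination. It gives the firm the segment counts in advance and lets it meet capacities only on average, so it looks like a relaxation. But it also spreads each sampled customer evenly over the horizon. A real firm can close a product while it waits for a valuable customer, and reopen it once that customer has bought. The sampled program cannot do this. We measure exactly what it loses in the worst case.

Several sample-based benchmarks are related. Those of Golrezaei, Nazerzadeh, and Rusmevichientong [6] and Gallego, Li, Truong, and Wang [5] let the offer depend on the customer's type, as $RCP$ does. Kunnumkal and Topaloglu [10] and Kunnumkal [9] sample within other approximations of the choice problem. Closest to ours is the random linear program of Vera, Banerjee, and Gurvich [18]. It is $RCDLP$ with $T$ samples and segments that choose deterministically, and they use it to prove regret bounds under structural conditions. Li, Wang, and Zhang [11] show that it can *exceed* the optimal revenue by order $\sqrt T$. We know of no earlier instance-independent guarantee in the other direction.

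Our question is also one about sample average approximation, which Khalid and Sturt [8] develop for static assortment problems. When only the objective is sampled, the sampled optimum is biased upward and so gives a statistical upper bound (Mak, Morton, and Wood [13]). In $CDLP$ the capacity constraints are sampled too, and that argument fails. Our guarantee restores a statistical upper bound, with a correction that does not depend on the number of resources, products or segments.

Our contributions, all for stationary arrivals, are the following.

(i) Combining randomization and product cuts can give less than the optimal revenue (Proposition 1).

(ii) For substitutable choice, we find the exact worst-case ratio of $RCDLP$ to the optimal revenue for each horizon and sample size (Theorems 1 and 3). The corrected bound can beat both $CDLP$ and $RCP$ by an unbounded factor (Proposition 2).

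(iii) We give inequalities that can validly be added to $RCP$ under any choice model (Theorem 2).

(iv) The limiting constant, $1-1/e$ for $T$ samples, is already the worst case for MNL segments (Theorem 4). Without substitutability, $T$ samples give no constant guarantee (Theorem 5).

### 1.1 Notation

There are $T$ periods and a finite set $J$ of products. Product $j$ has price $r_j\ge0$ and a 0-1 resource vector $A_j$. The initial capacities form an integer vector $\vec c$. We write $x^+=\max(x,0)$ and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

### 1.2 Demand model

One customer arrives in each period. Independently across periods, the customer belongs to segment $l\in\{1,\dots,L\}$ with probability $\lambda_l$. A segment that never buys represents the absence of an arrival.

When $S\subseteq J$ is offered, a segment-$l$ customer buys $j\in S$ with probability $P_{lj}(S)$. This depends only on $S\cap C_l$, where $C_l$ is the consideration set, and is zero for $j\notin S\cap C_l$. Put
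$$R_l(S)=\sum_j r_jP_{lj}(S),\qquad \vec Q_l(S)=\sum_j A_jP_{lj}(S).$$

The model is *substitutable* if $P_{lj}(S)\ge P_{lj}(S')$ whenever $j\in S\subseteq S'$. All random utility models have this property. We use two of them.

- An *MNL segment* has $P_{lj}(S)=v_{lj}/(1+\sum_{j'\in S\cap C_l}v_{lj'})$ for $j\in S\cap C_l$, with positive weights.
- A *list segment* buys the first offered product on a fixed list, and buys nothing if none is offered.

### 1.3 Dynamic program

The firm chooses the offer set without seeing the customer's segment, and offers only products for which it has capacity. With $V_{T+1}=0$,
$$V_t(\vec x)=V_{t+1}(\vec x)+\max_{S\subseteq\{j:A_j\le\vec x\}}\ \sum_l\lambda_l\sum_{j\in S}P_{lj}(S)\big(r_j+V_{t+1}(\vec x-A_j)-V_{t+1}(\vec x)\big).$$
The optimal revenue is $V^{DP}=V_1(\vec c)$. We fix an optimal policy whose offer depends only on the period and the remaining capacity.

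## 2 Approximations and upper bounds

### 2.1 Choice Deterministic Linear Program ($CDLP$)

For arrival rates $\mu$ and a horizon $\tau\ge0$, let
$$F(\mu,\tau)=\max\Big\{\sum_{S,l}t_S\,\mu_lR_l(S)\ :\ \sum_{S,l}t_S\,\mu_l\vec Q_l(S)\le\vec c,\ \ \sum_St_S\le\tau,\ \ t_S\ge0\Big\}.$$
Then $V^{CDLP}=F(\lambda,T)$. By linear programming duality,
$$F(\mu,\tau)=\min_{\vec\pi\ge0}\Big\{\vec\pi^\top\vec c+\tau\max_S\sum_{l,j}\mu_l\,(r_j-\vec\pi^\top A_j)P_{lj}(S)\Big\}.\tag{1}$$
The function $F$ is nondecreasing and concave in $\tau$. Under substitutability unwanted sales can be discarded, in the following standard sense.

**Lemma 1.** *Let the model be substitutable. Suppose that $y\ge0$, $\sum_jA_jy_j\le\vec c$, and $y_j\le\sum_{S,l}t_S\mu_lP_{lj}(S)$ for all $j$, where $t_S\ge0$ and $\sum_St_S\le\tau$. Then $\sum_jr_jy_j\le F(\mu,\tau)$.*

Proof

For $\vec\pi\ge0$,
$$\sum_jr_jy_j\le\vec\pi^\top\vec c+\tau\max_S\sum_{l,j}\mu_l(r_j-\vec\pi^\top A_j)^+P_{lj}(S).$$
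Deleting from $S$ the products with $r_j<\vec\pi^\top A_j$ does not lower the other purchase probabilities. So the maximum here is at most the one in (1). □

### 2.2 Randomized Concave Program ($RCP$) and product cuts

Sample $T$ customers, and let $n_l$ be the number in segment $l$. After merging the periods in which the same segment arrives, the sampled program of [16] is
$$\max\Big\{\sum_{l,S}n_lw^l_SR_l(S)\ :\ \sum_{l,S}n_lw^l_S\vec Q_l(S)\le\vec c,\ \ \sum_Sw^l_S=1\ \ \forall l,\ \ w\ge0\Big\}.\tag{2}$$
Its expected value $V^{RCP}$ is an upper bound on $V^{DP}$. Only the marginal of $w^l$ on subsets of $C_l$ matters, which keeps the program small when consideration sets are small. The product cuts are
$$\sum_{S\supseteq U}w^l_S=\sum_{S\supseteq U}w^{l'}_S\qquad\text{for all }l,l'\text{ and all }U\subseteq C_l\cap C_{l'}.\tag{3}$$
By *$RCP$ with product cuts* we mean the expected value of (2) subject to (3).

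### 2.3 Randomized $CDLP$ ($RCDLP$)

More generally, sample $M$ customers independently from $\lambda$. Let $n_l$ be the counts and $\hat\lambda=n/M$. Define
$$V^{RCDLP(M)}=E\,F(\hat\lambda,T),\qquad V^{RCDLP}=V^{RCDLP(T)}.$$

For $M=T$, the value $F(\hat\lambda,T)$ is that of (2) with all $w^l$ required to be equal. Hence $RCP$ with product cuts lies between $V^{RCDLP}$ and $V^{RCP}$. It equals $V^{RCDLP}$ if some segment considers all of $J$. Indeed, by inclusion–exclusion, (3) then forces each $w^l$ to agree on $C_l$ with that segment's distribution.

The next lemma lets us build MNL examples from lists.

**Lemma 2.** *Fix $M$, $T$ and an instance with list segments. Replace each list of length $k$ by an MNL segment with weights $\omega^k,\dots,\omega$ along the list. Unlisted products may be left out or given weight $1/\omega$. As $\omega\to\infty$, $V^{DP}$ tends to its value for the lists, and $\limsup V^{RCDLP(M)}$ is at most its value for the lists.*

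Proof

The choice probabilities converge to those of the lists, and $V^{DP}$ is continuous in them. By (1), $F$ is an infimum of continuous functions of these probabilities, so it is upper semicontinuous. There are finitely many possible samples. □

### 2.4 $RCDLP$ is not an upper bound

**Proposition 1.** *For $T=2$, and for every sufficiently large $T$, there is an instance with two parallel flights, two products and two MNL segments in which $RCP$ with product cuts equals $V^{RCDLP}$ and is smaller than $V^{DP}$.*

Proof

Product 1 has price 1 and capacity $T$. Product 2 has price 2 and capacity $c=\lfloor T/2\rfloor$. Segment 1 has the list $(1)$ and probability $1/4$. Segment 2 has the list $(1,2)$ and probability $3/4$. Segment 2 considers both products, which gives the stated equality. By Lemma 2 it suffices to prove the inequality for these lists.

Offering product 1 earns 1 per period, and product 2 sells only when offered alone. Therefore
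$$F(\hat\lambda,T)=T+(2-T/n_2)^+\min(c,n_2),$$
with value $T$ when $n_2=0$.

Now offer product 2 alone until it sells out, and then offer product 1. By Wald's identity this policy earns $T+(2-\frac43)E\min(c,n_2)$. For $T=2$ we obtain
$$V^{RCDLP}=\tfrac{41}{16}<\tfrac{42}{16}\le V^{DP}.$$

For large $T$ we have $n_2\ge T/2$ except with exponentially small probability. A Taylor expansion gives $E[T/n_2\mid n_2\ge T/2]=\frac43+\frac4{9T}+o(1/T)$. The policy's revenue thus exceeds $V^{RCDLP}$ by $\frac29+o(1)$. □

The example with $T=2$ also applies to $SBLP+$, formulation (30) of [16], solved with sampled counts. Let $x_{lj}$ denote the sales of product $j$ to segment $l$. When $n_1=n_2=1$, its cut for the set $\{1\}$ gives $x_{11}\le(1+\omega^{-1}+\omega^{-2})x_{21}$. Since $x_{21}+x_{22}\le1$, the revenue is at most $2+2/\omega$. In the other two cases it is at most 2 and 3. The expected value is again at most $\frac{41}{16}+o(1)$ as $\omega\to\infty$.

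### 2.5 DP and $RCDLP$

Think of the sample as a shuffled deck of $M$ cards. Let $n_l(k)$ be the number of segment-$l$ cards left after $k$ cards are dealt. For an integer $d\le M$, define
$$\Gamma_d(n)=\sum_{k=0}^{d-1}\frac1{M-k}\,E\Big[\max_{l:n_l>0}\frac{n_l(k)}{n_l}\ \Big|\ n\Big]\ \le\ H_M-H_{M-d}.\tag{4}$$
This is the best expected score of a player who guesses each of the first $d$ cards before seeing it, and earns $1/n_l$ for a correct guess of $l$. It is a weighted form of the complete-feedback guessing game of Diaconis and Graham [2].

The next lemma shows that, conditional on the counts, a policy can tailor its offers to segments only as far as it can guess cards.

**Lemma 3.** *For any choice model and any integer $0\le d\le\min(M,T)$, there are nonnegative numbers $w^l_S$ (for $n_l>0$) and $u_S$, depending on $n$, such that*
$$w^l_S\le u_S,\qquad\sum_Su_S=\Gamma_d(n),\qquad\sum_Sw^l_S=\frac dM,\qquad\sum_{l,S}n_lw^l_S\vec Q_l(S)\le\vec c,$$
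*and $E\sum_{l,S}n_lw^l_SR_l(S)=\frac dT V^{DP}$.*

Proof

Let $\sigma_1,\dots,\sigma_M$ be the sampled segments. Mark a uniformly random set of $d$ periods, independently of the sample. Send a customer of segment $\sigma_k$ in the $k$th marked period, and fresh independent customers in the unmarked periods. Run the optimal policy.

The arrivals have their true distribution and are independent of the marking. Hence the expected revenue in the marked periods is $(d/T)V^{DP}$.

Let $S_k$ be the offer in the $k$th marked period, and set
$$w^l_S=\frac1{n_l}\sum_{k=1}^d\Pr(S_k=S,\ \sigma_k=l\mid n).$$
Then $\sum_Sw^l_S=d/M$. The conditional expected revenue and consumption in the marked periods, given $n$, are $\sum n_lw^l_SR_l(S)$ and $\sum n_lw^l_S\vec Q_l(S)$. The latter is at most $\vec c$ because the policy is feasible on every path.

Condition on $n$, the marking, and all arrivals and purchases before the $k$th marked period. These determine $S_k$, while $\sigma_k$ equals $l$ with probability $n_l(k-1)/(M-k+1)$. Thus
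$$w^l_S=\sum_{k=1}^dE\Big[\frac{\mathbb 1\{S_k=S\}}{M-k+1}\cdot\frac{n_l(k-1)}{n_l}\ \Big|\ n\Big].$$
Define $u_S$ by replacing the last fraction with its maximum over the sampled segments. Then $w^l_S\le u_S$, and summing over $S$ gives $\Gamma_d(n)$. □

Let $\tau_M$ be the continuous function on $[0,M]$ with $\tau_M(0)=0$ and slope $M/(M-k)$ on $[k,k+1]$. For integer $d$, $\tau_M(d)=M(H_M-H_{M-d})$ is the expected time to collect $d$ distinct coupons out of $M$. Put
$$d_M(\tau)=\max\{d\in[0,M]:\tau_M(d)\le\tau\},\qquad\alpha(M,T)=\frac{d_M(T)}T,\qquad\phi(\beta)=\beta(1-e^{-1/\beta}).$$

**Theorem 1.** *Let the model be substitutable. For every real $d\in[0,\min(M,T)]$,*
$$\frac dT\,V^{DP}\le E\,F(\hat\lambda,\tau_M(d)).\tag{5}$$
*In particular,*
$$V^{RCDLP(M)}\ \ge\ \alpha(M,T)\,V^{DP}\ \ge\ \phi(M/T)\,V^{DP}.$$

Proof

For integer $d$, take $w$ and $u$ from Lemma 3. Apply Lemma 1 with $\mu=\hat\lambda$, $t_S=Mu_S$ and $y_j=\sum_{l,S}n_lw^l_SP_{lj}(S)$. By (4), $\sum_St_S\le\tau_M(d)$. Taking expectations gives (5). Concavity of $F$ in $\tau$ extends (5) to real $d$.

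Since $\tau_M(d)\ge d$, we may take $d=d_M(T)$, which gives the bound with $\alpha$. Finally,
$$\tau_M(d)\le\int_0^d\frac{M\,dx}{M-x}=-M\ln(1-d/M),$$
so $d_M(T)\ge M(1-e^{-T/M})$. □

**Corollary 1.** *For substitutable models, $V^{RCDLP(M)}/\alpha(M,T)$ is an upper bound on $V^{DP}$. If $M\ge T$, so is $E\,F\big(\hat\lambda,M(H_M-H_{M-T})\big)$. Moreover, $RCP$ with product cuts is at least $(1-1/e)V^{DP}$.*

For $M=T=2,3,4$, the values of $\alpha$ are $3/4$, $13/18$ and $17/24$. The correction $1/\phi$ falls quickly with the sample size:

| $M/T$ | 1 | 2 | 10 | 50 |
|---|---|---|---|---|
| $1/\phi(M/T)$ | 1.582 | 1.271 | 1.051 | 1.010 |

The proof does not need $L$ to be finite, since one can condition on the unordered sample. Corollary 1 therefore also holds for continuous mixtures, such as mixed logit, and each sampled program has at most $M$ segments.

The corrected bound can be far better than either of the earlier ones.

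**Proposition 2.** *For every positive integer $K$ there is an instance with list segments such that $V^{RCDLP}\le4$ and $\min(V^{CDLP},V^{RCP})\ge K$.*

Proof

Take $T\ge2K$ large. We use two groups of segments with disjoint products and resources. The probability left over goes to a segment that never buys.

The first group has $T^2$ segments of probability $1/(2T^2)$. Each wants its own product, of price 1. Every set of $T$ such products shares a resource of capacity 1. Offering all of them is feasible in $CDLP$, so $V^{CDLP}\ge T/2$. In a sample at most $T$ of them have demand, so they earn at most 1.

The second group has segments $i=1,\dots,K$, with probabilities $2^{-i-1}$ and lists $(1,\dots,i)$. Product $i$ has ample capacity and price $2^{i+1}/T$. Offering product $i$ to segment $i$ shows that $V^{RCP}\ge K$. With a common offer set, this group earns at most $\max_i(2^{i+1}/T)\sum_{i'\ge i}n_{i'}$. The expectation of this maximum has a limit below 2 as $T\to\infty$. □

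In particular, Theorem 1 is false with $V^{CDLP}$ in place of $V^{DP}$, whatever constant is used.

## 3 Valid inequalities for $RCP$

Take $M=T$ and write $\Gamma(n)=\Gamma_T(n)$. Let $V^{RCP+}$ be the expected value of (2) with additional variables $u_S$ and the constraints
$$w^l_S\le u_S\quad(n_l>0,\ S\subseteq J),\qquad\sum_Su_S\le\Gamma(n).\tag{6}$$
With 1 in place of $\Gamma(n)$, these constraints would make the $w^l$ equal and give $RCDLP$.

**Theorem 2.** *For every choice model, $V^{DP}\le V^{RCP+}\le V^{RCP}$, and*
$$1\le\Gamma(n)\le\min\Big\{H_T,\ 1+2\Big(\sum_{l:n_l>0}\frac1{n_l}\Big)^{1/2}\Big\}.\tag{7}$$
*For substitutable models, $V^{RCP+}\le E[\Gamma(n)F(\hat\lambda,T)]$.*

Proof

Lemma 3 with $d=M=T$ gives a solution of (2) and (6) with expected value $V^{DP}$. It also gives $\Gamma(n)\ge1$. Adding constraints gives $V^{RCP+}\le V^{RCP}$, and (4) gives the bound $H_T$.

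Let $f=(T-k)/T$. The variable $n_l(k)$ is hypergeometric, with mean $fn_l$ and variance at most $fn_l$. Bounding the largest deviation by the Euclidean norm,
$$E\Big[\max_l\frac{n_l(k)}{n_l}\ \Big|\ n\Big]\le f+\Big(f\sum_{l:n_l>0}\frac1{n_l}\Big)^{1/2}.$$
Divide by $Tf$ and sum over $k$. Since $\sum_{i=1}^T(iT)^{-1/2}\le2$, this proves (7).

Under substitutability, Lemma 1 with $t_S=Tu_S$ bounds the sampled value by $F(\hat\lambda,\Gamma(n)T)$. By concavity this is at most $\Gamma(n)F(\hat\lambda,T)$. □

Validity is preserved if $\Gamma(n)$ is replaced by the right side of (7). It is also preserved if we keep only marginals on the consideration sets. That is, we may require $w^l\le u^l$, where the $u^l$ are measures on subsets of $C_l$ that have mass at most $\Gamma(n)$ and satisfy (3). So the cuts can be kept, provided they are imposed on these dominating measures. The resulting program is about twice the size of $SDCP$ with product cuts.

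**Corollary 2.** *Fix the products, a substitutable model and $\lambda$, and let $\vec c$ grow in proportion to $T$. Then*
$$V^{DP}\le V^{RCP+}\le V^{RCDLP}+O(\sqrt T)\le V^{CDLP}+O(\sqrt T).$$

Proof

For $\lambda_l>0$ we have $E[n_l^{-1}\mathbb 1\{n_l>0\}]\le2/(T\lambda_l)$. So $E[\Gamma(n)-1]=O(T^{-1/2})$ by (7). As $F(\hat\lambda,T)\le T\max_jr_j$, Theorem 2 gives the middle inequality. For the last one, use in (1) an optimal dual vector of $CDLP$, which does not depend on $T$, together with $E\|\hat\lambda-\lambda\|_1=O(T^{-1/2})$. □

## 4 Worst cases for different choice models

### 4.1 The history network

In all our instances the products are sequences $j=(l_1,\dots,l_t)$ of distinct segments, with $1\le t\le T$. The family of products is closed under taking nonempty prefixes, so it forms a tree below the empty sequence, which we call the root. The *owner* of $j$ is its last entry. We write $(j,l)$ for the child of $j$ obtained by appending $l$.

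An *antichain* is a set of products none of which is an ancestor of another. For each antichain there is a resource of capacity 1, used by exactly its members.

The *path policy* starts at the root, offers all children of its current node, and moves to the child that is sold. It is feasible, because a product shares no resource with its ancestors. The following classical fact says that fractional sales do no better than a path.

**Lemma 4.** *If $y\ge0$ satisfies the capacity constraints and $\rho\ge0$, then $\sum_j\rho_jy_j$ is at most the largest total $\rho$-weight of a path from the root.*

Proof

Let $\Phi(j)$ be the weight of the path ending at $j$, with $\Phi=0$ at the root. For $x\ge0$, the products with $\Phi(\text{parent of }j)\le x<\Phi(j)$ form an antichain. Their total $y$-value is therefore at most 1. Integrate over $0\le x<\max\Phi$. □

### 4.2 Substitutable models

**Theorem 3.** *For all $M$, $T$ and $\varepsilon>0$ there is a substitutable instance with $V^{DP}\ge T-\varepsilon$ and*
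$$E\,F(\hat\lambda,\tau)\le d_M(\tau)+\varepsilon\qquad\text{for all }\tau\ge0.$$
*Hence the infimum of $V^{RCDLP(M)}/V^{DP}$ over substitutable instances is exactly $\alpha(M,T)$.*

Proof

Take $L$ equally likely segments and all sequences of at most $T$ distinct segments, each at price 1. Segment $l$ buys $(j,l)$ if this product is offered and every offered product is a child of $j$. Otherwise it buys nothing. This model is substitutable.

The path policy sells $T$ products whenever the arrivals are distinct. So $V^{DP}\ge T(1-T^2/L)$.

With probability at least $1-M^2/L$ the sample is a set $N$ of $M$ distinct segments. Consider a feasible solution of $F(\hat\lambda,\tau)$ for such a sample. Let $s_k$ be the total sales of products whose owner is in $N$ and whose parent contains exactly $k$ members of $N$. These products form an antichain, so $s_k\le1$.

A set of children of such a parent sells at rate at most $(M-k)/M$, and no other offer set contributes to $s_k$. Therefore
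$$\sum_{k=0}^{M-1}\frac M{M-k}\,s_k\le\tau .$$
The coefficients increase with $k$, so the revenue $\sum_ks_k$ is at most $d_M(\tau)$.

For every other sample, $F\le T$ by Lemma 4. Take $L$ large. The last assertion follows from Theorem 1. □

This instance also shows that the inflated horizon in Corollary 1 cannot be shortened. Likewise, by Lemma 1, no constant below $H_T$ can replace $\Gamma(n)$ in (6).

### 4.3 MNL

The customers in Theorem 3 leave when they see products from two histories. MNL customers do not, so the sampled program could serve several histories at once. We prevent this with a hierarchy of prices. A valuable customer who already appears in the history of an offered cheap product will buy a cheap product.

Geometric prices and arrival rates have been used in this way for static assortment problems by Aouad, Farias, Levi, and Segev [1]. We also average over scales, as Drucker [3] and Qiao and Valiant [15] do in selective prediction.

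**Theorem 4.** *Fix $\beta>0$ and $\varepsilon>0$. For every sufficiently large $T$ and $M=\lceil\beta T\rceil$, there is an instance with MNL segments, all considering every product, such that $V^{DP}>0$ and*
$$V^{RCDLP(M)}\le(\phi(\beta)+\varepsilon)V^{DP}.$$
*In particular, over MNL instances and all horizons, the infimum of the ratio of $RCP$ with product cuts to $V^{DP}$ is exactly $1-1/e$.*

Proof

By Lemma 2 it suffices to construct list segments. Fix an integer $m\ge2$, and put $h=m^3$ and $K=m^h$. Constants in $O(\cdot)$ depend only on $\beta$. The notation $o(1)$ refers to $T\to\infty$ with $m$ and $\beta$ fixed.

*The instance.* There are $K$ levels. Level $i$ has total probability $\nu_i$, proportional to $m^{-i}$, divided equally among $T^3$ segments.

Split the positions $1,\dots,T$ into $m$ consecutive windows of length at most $\lceil T/m\rceil$. Call a sequence *balanced* if, for every $i$, each window contains at most $2\nu_iT/m$ of its level-$i$ entries. The products are the balanced sequences of distinct segments, with the resources of §4.1.

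The level $i(j)$ of a product is the level of its owner, and its price is $1/\nu_{i(j)}$. The list of a level-$i$ segment $l$ has two parts, each ordered arbitrarily:

1. first, the products of level below $i$ that contain $l$ as an entry;
2. then, the products owned by $l$.

With probability $1-o(1)$ the $T$ arrivals are distinct and balanced. On this event, each customer facing the path policy finds exactly one listed product, namely the child that it owns. Each level contributes 1 per period to the expected price of that product, and prices are bounded independently of $T$. Hence
$$V^{DP}\ge(1-o(1))KT.\tag{8}$$

*The sample.* With probability $1-o(1)$, the sampled segments are distinct and the set $N_i$ of those at level $i$ has size
$$M_i\in[(1-1/m)\nu_iM,\ (1+1/m)\nu_iM]\qquad\text{for all }i.$$
The other samples contribute $o(T)$ to $V^{RCDLP(M)}$. Fix a sample of this kind and a feasible solution of $F(\hat\lambda,T)$.

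Level-$i$ customers make at most $TM_i/M\le2T\nu_i$ purchases. A purchase from the first part of a list pays at most $1/(m\nu_i)$. Such purchases therefore earn at most $2KT/m$ in total.

Let $y_j$ be the sales of $j$ to its owner. The vector $y$ satisfies the capacity constraints and vanishes on products whose owner was not sampled. The total revenue is at most
$$\frac{2KT}m+\Big(1+\frac1m\Big)MY,\qquad Y=\sum_j\frac{y_j}{M_{i(j)}}.\tag{9}$$
Put $\theta=e^{-T/M}\ge e^{-1/\beta}$. We will show that $Y\le K(1-\theta+O(1/m))$.

*Splitting the revenue.* Let $p_i(j)$ be the fraction of $N_i$ that appears in $j$. For a set $B$ of levels, let $p_B(j)$ be the average of $p_i(j)$ over $i\in B$.

For $s=0,\dots,h$, divide the levels into $m^s$ equal intervals, called $s$-blocks. For $s<h$, each $s$-block $B$ consists of $m$ consecutive $(s+1)$-blocks $B_1,\dots,B_m$. Define
$$q_B(j)=\min_ap_{B_a}(j),\qquad g(p)=\min\Big\{1,\frac\theta{1-p}\Big\},\quad g(1)=1.$$
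The function $g$ is nondecreasing and $(1/\theta)$-Lipschitz on $[0,1]$. It satisfies
$$(1-p)g(p)\le\theta,\qquad\int_0^1(1-g(p))\,dp=1-\theta-\theta T/M.\tag{10}$$

Let $g^s_j=g(q_B(j))$, where $B$ is the $s$-block containing $i(j)$. Let $\bar g_j$ be the average of $g^s_j$ over $s=0,\dots,h-1$. Write $Y=Y_1+Y_2$, where
$$Y_1=\sum_j\frac{\bar g_jy_j}{M_{i(j)}},\qquad Y_2=\sum_j\frac{(1-\bar g_j)y_j}{M_{i(j)}}.$$
We bound $Y_1$ using the time constraint and $Y_2$ using the capacities.

*The time constraint.* Fix $s<h$, an $s$-block $B$ and an offer set $S$. Let $b_a$ be the largest $q_B(j)$ among products $j\in S$ with level in $B_1\cup\dots\cup B_a$. Set $b_a=0$ if there is no such product, and set $b_0=0$. The sequence $b_a$ is nondecreasing and lies in $[0,1]$.

Suppose $b_{a-1}>0$, and let $j$ attain it. The level of $j$ is below every level of $B_a$. So each customer with level in $B_a$ who appears in $j$ buys from the first part of the list. Since $p_{B_a}(j)\ge b_{a-1}$, the fraction of $N_i$ buying an owned product, averaged over $i\in B_a$, is at most $1-b_{a-1}$. This is also true when $b_{a-1}=0$.

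Any owned product $j'$ bought at these levels has $g^s_{j'}\le g(b_a)$. Each sampled customer arrives at rate $1/M$. Therefore, per unit of time on $S$, the block $B$ contributes to $\sum_jg^s_jy_j/M_{i(j)}$ at most
$$\frac{|B|}{mM}\sum_{a=1}^m(1-b_{a-1})g(b_a)\ \le\ \frac{|B|}{mM}\sum_{a=1}^m(\theta+b_a-b_{a-1})\ \le\ \frac{|B|}M\Big(\theta+\frac1m\Big),$$
by (10) and $g\le1$. Sum over blocks and time, and average over $s$:
$$Y_1\le K\,\frac TM\Big(\theta+\frac1m\Big).\tag{11}$$

*The capacities.* By Lemma 4 there is a path $j_1,j_2,\dots$ from the root with
$$Y_2\le\sum_k\Delta_k(1-\bar g_{j_k}).$$
Here $\Delta_k=1/M_{i(j_k)}$ if the owner of $j_k$ was sampled, and $\Delta_k=0$ otherwise. Thus $\Delta_k$ is the increase of $p_{i(j_k)}$ at step $k$. The Lipschitz property gives
$$1-g^s_j\le1-g(p_B(j))+\frac{p_B(j)-q_B(j)}\theta.\tag{12}$$

Consider the first term of (12). A step with level in $B$ raises $p_B$ by $\Delta_k/|B|$, and $1-g$ is nonincreasing. So the steps with level in $B$ contribute at most $|B|\int_0^1(1-g)$. For each $s$ the total is at most $K(1-\theta-\theta T/M)$, by (10).

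For the second term, let $e_i(j)$ be the average over $s<h$ of $p_B(j)-q_B(j)$, where $B$ is the $s$-block containing $i$. We claim that every node $j$ satisfies
$$\sum_ie_i(j)\le K/m.\tag{13}$$
Choose $i$ uniformly, and let $X_s=p_B(j)$ for the $s$-block $B$ containing $i$. This is a martingale with values in $[0,1]$, so $\sum_{s<h}E(X_{s+1}-X_s)^2\le1$. Moreover $(p_B-q_B)^2\le\sum_a(p_{B_a}-p_B)^2$, so at scale $s$
$$E(p_B-q_B)^2\le m\,E(X_{s+1}-X_s)^2.$$
By Cauchy–Schwarz, $E\,e_i(j)\le\sqrt{m/h}=1/m$. This proves (13).

Because the path is balanced and $M_i\ge\nu_iM/2$, each $p_i$ rises by at most $\delta=4/(\beta m)$ within a window. Let $j$ be the node reached just before the window. During the window, $p_B$ rises by at most $\delta$ and $q_B$ does not fall, so $e_i(j_k)\le e_i(j)+\delta$. By (13), the window contributes at most
$$\delta\sum_i\big(e_i(j)+\delta\big)\le\delta K\Big(\frac1m+\delta\Big)$$
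to $\sum_k\Delta_ke_{i(j_k)}(j_k)$. The $m$ windows together contribute $O(K/m)$. Since $1/\theta=O(1)$,
$$Y_2\le K\big(1-\theta-\theta T/M+O(1/m)\big).\tag{14}$$

Adding (11) and (14) gives $Y\le K(1-\theta+O(1/m))$. With (8) and (9),
$$\frac{V^{RCDLP(M)}}{V^{DP}}\le\frac MT\big(1-e^{-T/M}\big)+O(1/m)+o(1).$$
Choose $m$ large, then $T$ large, and apply Lemma 2 with weight $1/\omega$ on unlisted products. The last assertion follows from §2.3 and Corollary 1. □

### 4.4 General choice models

$RCP$ is valid for every choice model, but Theorem 1 needs substitutability. Without it, a single repeated customer can be fatal. The birthday problem then takes the place of coupon collecting.

**Theorem 5.** *For each $T$, the infimum of $V^{RCDLP}/V^{DP}$ over all choice models and networks lies between $\lfloor\sqrt T\rfloor/(2T)$ and $(1+\sqrt{2T})/T$.*

Proof

For the lower bound, mark $d=\lfloor\sqrt T\rfloor$ random periods as in Lemma 3. Fill them by drawing uniformly *with replacement* from the $T$ sampled customers. Given the sample, each draw is independent of the offer $S_k$ it faces. Hence $t_S=\sum_k\Pr(S_k=S\mid\text{sample})$ is feasible for $F(\hat\lambda,T)$. Its value is the conditional expected revenue in the marked periods.

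With probability at least $1-d(d-1)/(2T)\ge1/2$, no index is drawn twice. Conditional on this event, the arrivals have their true distribution and are independent of the marking. So $V^{RCDLP}\ge\frac d{2T}V^{DP}$.

For the upper bound, start from the tree of Theorem 3. Give every node $j$ of length below $T$, including the root, an extra child $(j,\dagger)$. This child is a leaf of price zero. Use one resource for each antichain of the enlarged tree.

A customer buys nothing unless the offer is the set of all children of some node $j$. In that case segment $l$ buys $(j,\dagger)$ if $l$ appears in $j$, and buys $(j,l)$ otherwise. The path policy again gives $V^{DP}\ge T(1-T^2/L)$.

Suppose the sample has $T$ distinct members. Let $x_k$ be the time spent offering the children of nodes that contain $k$ of them. This time earns $s_k=x_k(T-k)/T$, and $s_k\le1$ as before. The extra leaves form an antichain, so $\sum_kx_kk/T\le1$. Hence $\sum_kks_k\le T$.

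Put $s=\sum_ks_k$. Since $0\le s_k\le1$, we have $\sum_kks_k\ge s(s-1)/2$, and so $s\le1+\sqrt{2T}$. The other samples have value at most $T$ and probability at most $T^2/L$. Let $L\to\infty$. □

## 5 Conclusions and further research

Adding product cuts to $RCP$ does not give an upper bound. For substitutable choice and stationary arrivals the result is still at least $1-1/e$ times the optimal revenue, and no larger constant holds for MNL segments. For larger samples the constant $\phi(M/T)$ turns the sampled $CDLP$ into an upper bound on any network. For arbitrary choice models, imposing the cuts on dominating measures of mass $\Gamma(n)$ keeps $RCP$ valid.

Our extremal instances have very many resources and very rare segments, and the MNL instances have extreme weights. We have not determined the worst case when the weights or the number of resources per product are bounded. For a fixed substitutable instance under proportional scaling, Corollary 2 limits the shortfall of $RCDLP$ to $O(\sqrt T)$, while the lists in Proposition 1 give a constant shortfall. Whether order $\sqrt T$ occurs is not settled here. The numerical strength of (6) on standard test networks also remains to be measured.

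## References

[1] Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6) 1661–1669.

[2] Diaconis, P., R. Graham. 1981. The analysis of sequential experiments with feedback to subjects. *Annals of Statistics* **9**(1) 3–23.

[3] Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* **5**(3).

[4] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[5] Gallego, G., A. Li, V.-A. Truong, X. Wang. 2015. Online resource allocation with customer choice. arXiv:1511.01837.

[6] Golrezaei, N., H. Nazerzadeh, P. Rusmevichientong. 2014. Real-time optimization of personalized assortments. *Management Science* **60**(6) 1532–1551.

[7] Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1) 212–232. (The formulation on which $SBLP+$ is built.)

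[8] Khalid, H., B. Sturt. 2025. Assortment optimization and the sample average approximation. arXiv:2510.00850.

[9] Kunnumkal, S. 2014. Randomization approaches for network revenue management with customer choice behavior. *Production and Operations Management* **23**(9).

[10] Kunnumkal, S., H. Topaloglu. 2011. A randomized linear program for the network revenue management problem with customer choice behavior. *Journal of Revenue and Pricing Management* **10**(5) 455–470.

[11] Li, G., Z. Wang, J. Zhang. 2026. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

[12] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing and Service Operations Management* **10**(2) 288–310.

[13] Mak, W.-K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* **24** 47–56.

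[14] Meissner, J., A. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1) 71–87.

[15] Qiao, M., G. Valiant. 2019. A theory of selective prediction. *Proceedings of the 32nd Conference on Learning Theory*.

[16] Talluri, K. 2011. A randomized concave programming method for choice network revenue management. Working Paper 1215, Universitat Pompeu Fabra.

[17] Talluri, K. T., G. J. van Ryzin. 1999. A randomized linear programming method for computing network bid prices. *Transportation Science* **33** 207–216.

[18] Vera, A., S. Banerjee, I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research* **69**(3) 821–840.
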